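# A Four-Derivative Threshold for Verification of Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many derivatives of the activation function help in verifying a neural network over a Euclidean ball. We measure cost by the best exponent $\alpha$ for which the worst case violation of a specification can be found to normalized error $\delta$ in time $2^{O(\delta^{-\alpha})}$ times a polynomial in the network size. Under the Exponential Time Hypothesis (ETH), the answer is four. With three bounded derivatives, the exponent is exactly $2/3$. A fourth lowers it to at most $3/5$, through a deterministic algorithm that applies at every fixed depth. Further derivatives do not change it: networks with four bounded derivatives have the same exponent as tanh networks with one hidden layer and bounded weights. This common exponent is at least $1/2$ under ETH, and at least $4/7$ under the conjectured hardness of noisy 3XOR.

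## 1 INTRODUCTION

A verifier for a neural network bounds the largest violation of a specification over a set of inputs. Most scalable verifiers make no promise about how loose the bound will be, while complete verifiers may take time exponential in the size of the network. For smooth activations such as tanh and sigmoid, one can hope to know both the accuracy and the cost in advance.

**A-priori guarantees.** Dvijotham et al. (2018) proved two such results for a single hidden layer $\sum_i c_ih_i(W_ix+b_i)$ on a Euclidean ball of radius $\epsilon$. With a bound on the second derivative, a fixed point iteration finds the optimum when $\epsilon$ is small. With a bound on the third, a trust region problem approximates the optimum within $\kappa\epsilon^3$ at every radius, where
$$\kappa=\tfrac16\sum_i|c_i|\,\|W_i\|^3\sup|h_i'''|.$$

**Towards the limits of smoothness.** Tanh has derivatives of every order, so it is natural to ask whether this progression continues. What does it cost to reduce the error by a factor $\delta$, and does each additional derivative lower that cost? We prove the following.

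1. Three derivatives give time $2^{\tilde O(\delta^{-2/3})}$, up to a polynomial factor. Under ETH this exponent is optimal, including for the task of improving $\kappa\epsilon^3$ to $\delta\kappa\epsilon^3$.
2. Four derivatives give time $2^{\tilde O(\delta^{-3/5})}$. Neither the input dimension nor the width appears in the exponent.
3. Under ETH, no derivative after the fourth changes the optimal exponent. Neither does restricting the network to one hidden layer.
4. That exponent is at least $1/2$ under ETH, and at least $4/7$ under a hypothesis on noisy 3XOR.

The algorithms are unconditional. We do not close the gap between $4/7$ and $3/5$.

## 2 Related Work

**Verification with derivative bounds.** The fixed point result above rests on the convexity principle of Polyak (2003). Singla and Feizi (2020) developed curvature certificates for deep networks. Entesari and Fazlyab (2026) use Lipschitz bounds on the Hessian within branch and bound. These methods do not bound the cost of arbitrary accuracy independently of the dimension. Like Dym (2020), we use estimates that need only hold on a branch containing a global optimizer.

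**Approximation by covering.** The closest earlier algorithms enumerate nets. Brandão and Harrow (2015) use Maurey's empirical method (Pisier, 1981) to approximate operator norms, with $\delta^{-2}$ in the exponent. That method gives exponent $2$ for our problem, and we know of no better published bound. Barak, Kelner and Steurer (2014) and Bakshi et al. (2024) give additive schemes for polynomials of bounded Frobenius norm. Our Lemma 1 is a constructive form of the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986), proved by Maurey's method.

**Higher order optimization.** Maximizing a cubic form on a sphere is NP-hard (Nesterov, 2003), so the trust region model cannot simply be replaced by a cubic one. For convex functions, Nesterov (2021) bounds the third derivative by the second and fourth. Lemma 5 starts from an analogous inequality at a global maximizer. Our schedule of successively finer matrix approximations resembles that of Li, Miller and Peng (2013).

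## 3 VERIFICATION TO PRESCRIBED ACCURACY

### 3.1 NOTATION

We write $\mathcal B$ for the Euclidean unit ball and $\Pi_U$ for orthogonal projection onto $U$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and multilinear forms. Frobenius and Schatten norms are $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. For a symmetric trilinear form $T$, the matrix $T[v,\cdot,\cdot]$ is written $T[v]$.

The letter $C$ denotes absolute constants, $\tilde O$ hides powers of $\log(1/\delta)$, and $N$ is the input length. We assume that activations and their derivatives can be evaluated to any requested precision in polynomial time.

### 3.2 VERIFICATION PROBLEM

Let $f(x)$ be the violation of a linear output specification at the input $x^{nom}+\epsilon x$, and let
$$\mathrm{OPT}=\max_{x\in\mathcal B}f(x).\tag{1}$$
To *$\delta$-verify* $f$ is to find $x\in\mathcal B$ with $f(x)\ge\mathrm{OPT}-\delta$. This gives both an attack $x$ and a valid upper bound $f(x)+\delta$.

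We measure smoothness by a sum over neurons, as $\kappa$ does. Call $f\in C^s$ *$s$-regular with mass $K$* if there are vectors $\|u_i\|\le1$ and weights $\mu_i\ge0$ with $\sum_i\mu_i\le K$ such that, for all $x\in\mathcal B$ and $1\le j\le s$,
$$D^jf(x)=\sum_{i_1,\dots,i_j}a_{i_1\dots i_j}(x)\,u_{i_1}\otimes\dots\otimes u_{i_j},\qquad \sum_{i_2,\dots,i_j}|a_{i\,i_2\dots i_j}(x)|\le\mu_i,\tag{2}$$
where the arrays $a$ are symmetric. Algorithms are given $u_i,\mu_i$ and can evaluate $f$ and the arrays. The following examples supply these data in polynomial time.

**One hidden layer.** Take $u_i=W_i/\|W_i\|$ and diagonal arrays. The mass is
$$K_s=\sum_i|c_i|\max_{1\le j\le s}(\epsilon\|W_i\|)^j\sup|h_i^{(j)}|.\tag{3}$$
In particular, $6\kappa\epsilon^3\le K_3$.

**Deep networks.** Under linear combinations, the weights $\mu_i$ combine with the absolute values of the coefficients. Suppose $g$ is $4$-regular with mass $K$ and $|h^{(j)}|\le H$ for $1\le j\le4$. The chain rule writes each array of $h\circ g$ as a sum over at most $15$ set partitions. Hence $h\circ g$ is $4$-regular with weights $15H\max(1,K)^3\mu_i$. The mass of a network is therefore bounded in terms of $H$, the depth, the largest $\epsilon\|W_i\|$ in the first layer, and the largest $\ell_1$ norm of a later row, including the output.

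Let $\mathcal N_s$ be the class of $s$-regular networks of mass $1$. Let $\mathcal T$ consist of the functions
$$\sum_ic_i\tanh(W_ix+b_i),\qquad \|W_i\|\le1,\quad\sum_i|c_i|\le1.$$
The *exponent* of a class is the infimum of those $\alpha>0$ for which a deterministic algorithm $\delta$-verifies its members in time $2^{O(\delta^{-\alpha})}\mathrm{poly}(N)$. Write $\alpha_s$ and $\alpha_{\tanh}$ for the exponents of $\mathcal N_s$ and $\mathcal T$. Constant rescaling does not change an exponent, so $\alpha_{\tanh}\le\alpha_{s+1}\le\alpha_s$.

### 3.3 ALGORITHMS WITH THREE AND FOUR DERIVATIVES

In a seminorm determined by the neurons, $\mathcal B$ can be covered by roughly $2^{1/r^2}$ cells of radius $r$. Constant, linear and quadratic models have errors $r$, $r^2$ and $r^3$ on a cell, which correspond to exponents $2$, $1$ and $2/3$. The first theorem shows that the nonconvex quadratic models can be optimized well enough to attain the last of these.

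**Theorem 1.** *Let $f=q+f_0$, where $f_0\in\mathcal N_3$ and $q$ is a quadratic with $\|\nabla q\|\le\Lambda$ on $\mathcal B$, for some $\Lambda\ge2$. Then $f$ can be $\delta$-verified deterministically in time $(\Lambda/\delta)^{O(\delta^{-2/3})}\mathrm{poly}(N)$.*

*Proof.* See Section 5.3.1.

For one hidden layer, let $q$ be the second order Taylor polynomial of $f$ at $0$. Then $f-q$ is $3$-regular with mass $6\kappa\epsilon^3$. Theorem 1 thus achieves error $\delta\kappa\epsilon^3$, with $\Lambda=2+(\|\nabla f(0)\|+\|\nabla^2f(0)\|)/(\kappa\epsilon^3)$.

**Theorem 2.** *Every $f\in\mathcal N_4$ can be $\delta$-verified deterministically in time $2^{\tilde O(\delta^{-3/5})}\mathrm{poly}(N)$.*

*Proof.* See Section 5.3.2.

The algorithm first fixes $k$ input directions. It then maintains an ellipsoid containing a maximizer, and a bound $\theta$ on the Hessian of the Lagrangian at that maximizer, in the coordinates of the ellipsoid. Global optimality forces the third derivative to have squared Frobenius norm $O(\sqrt{\theta/k})$ in these coordinates. Consequently $\tilde O(k+(\theta k)^{-3/2})$ guessed bits suffice to shrink the ellipsoid and halve $\theta$. Balancing the two terms at $\theta=\delta$ gives $k=\delta^{-3/5}$.

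### 3.4 LIMITS ON THE VALUE OF SMOOTHNESS

The next theorem reduces every network with four derivatives to shallow networks with an analytic activation.

**Theorem 3.** *The task of $\delta$-verifying $f\in\mathcal N_4$ reduces deterministically, in time $2^{\tilde O(\delta^{-1/2})}\mathrm{poly}(N)$, to verifying $2^{\tilde O(\delta^{-1/2})}$ members of $\mathcal T$ to accuracy $\delta/\log^{C}(1/\delta)$. Hence $\alpha_4\le\max(1/2,\alpha_{\tanh})$.*

*Proof.* See Section 5.3.3.

ETH states that 3SAT on $n$ variables requires time $2^{\Omega(n)}$.

**Theorem 4.** *Under ETH, $\alpha_{\tanh}\ge1/2$ and $\alpha_3\ge2/3$. The second bound already holds for single hidden layer tanh networks with $K_3\le1$ and unrestricted $\|W_i\|$.*

*Proof.* See Section 5.3.4.

Together, Theorems 1–4 answer our question.

**Corollary.** *Under ETH,*
$$\tfrac23=\alpha_3>\tfrac35\ge\alpha_4=\alpha_5=\alpha_6=\dots=\alpha_{\tanh}\ge\tfrac12.\tag{4}$$

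Cubic models have error $r^4$ on a cell, which might suggest that $\alpha_4=1/2$. An average case hypothesis rules this out.

**Noisy 3XOR hypothesis.** Draw $m=\lceil n^{3/2}\rceil$ independent uniform triples $(i_e,j_e,l_e)\in[n]^3$. In the null model, their labels $s_e$ are independent uniform signs. In the planted model, $s_e=\xi_ez_{i_e}z_{j_e}z_{l_e}$, where $z\in\{\pm1\}^n$ is uniform and the $\xi_e$ are independent signs of mean $\rho=n^{-1/4}\log^9n$. The hypothesis is that, for every $\gamma>0$, no test running in time $2^{O(n^{1-\gamma})}$ distinguishes the models with error $o(1)$.

This is one point on the conjectured optimal trade-off for noisy XOR, in which time $n^{O(\ell)}$ corresponds to $m\rho^2\approx n^{3/2}/\sqrt\ell$. Our parameters have $\ell=n/\log^{36}n$. Schmidhuber and Hastings (2026) and Mao (2026) give algorithms for this trade-off and lower bounds in restricted models.

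**Theorem 5.** *Under the noisy 3XOR hypothesis, $\alpha_{\tanh}\ge4/7$.*

*Proof.* See Section 5.3.5.

## 4 CONCLUSIONS

Under ETH, the fourth derivative is the last one that lowers the accuracy exponent of verification over a Euclidean ball. Its benefit comes from a constraint that global optimality places on the third derivative. The final exponent lies in $[4/7,3/5]$ under the noisy 3XOR hypothesis, and its exact value remains open. Our algorithms are worst case results with large constants, and their upper bounds on OPT are valid only once the enumeration is complete.

## References

- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.
- B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.
- F. Brandão, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.
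- A. Buchholz. Operator Khintchine inequality in non-commutative probability. Math. Ann., 2001.
- I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
- K. Dvijotham, R. Stanforth, S. Gowal, T. Mann, P. Kohli. A dual approach to scalable verification of deep networks. UAI, 2018.
- N. Dym. Quasi branch and bound for smooth global optimization. arXiv:2005.13728, 2020.
- T. Entesari, M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- M. Li, G. Miller, R. Peng. Iterative row sampling. FOCS, 2013.
- S. Mao. Near optimal algorithms for noisy $k$-XOR under low-degree heuristic. arXiv:2604.10457, 2026.
- Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE discussion paper, 2003.
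- Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program., 2021.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. Proc. AMS, 1986.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1981.
- B. Polyak. The convexity principle and its applications. Bull. Braz. Math. Soc., 2003.
- A. Schmidhuber, M. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672, 2026.
- S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML, 2020.

## 5 APPENDIX

Throughout, $\delta$ is below a small absolute constant. It suffices to achieve error $C\delta$.

To *guess* an object is to try every member of a list. Each branch returns a point of $\mathcal B$, or is abandoned if it exceeds the stated bounds. We return the best point found, so only the branch with correct guesses needs analysis.

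We describe the algorithms using exact eigendecompositions. All tolerances are inverse polynomial in $1/\delta$ and $\Lambda$, so finite precision decompositions of nearby matrices suffice.

### 5.1 COVERING THE INPUT SET

For a function of mass $1$, define
$$|v|_p=\Big(\sum_i\mu_i|u_i\cdot v|^p\Big)^{1/p},\qquad M=\sum_i\mu_iu_iu_i^T.$$
Then $\operatorname{tr}M\le1$. The quantity $|v|_p$ is nondecreasing in $p$ and at most $\|v\|$, and
$$|v|_p^p\le(v^TMv)\,\|v\|^{p-2}\qquad(p\ge2).\tag{5}$$
In (2), $|a|$ is a measure of total mass at most $1$ whose marginals are at most $\mu$. Hölder's inequality gives
$$|D^jf(x)[v_1,\dots,v_j]|\le\prod_t|v_t|_{p_t}\qquad\text{whenever }\sum_t1/p_t\le1.\tag{6}$$
In particular, $f$ is $1$-Lipschitz.

Fix an even $p\ge4$. Call a seminorm $\nu$ on $\mathbb R^d$ *admissible* if it has the form $|Sy|_p$ for a matrix $S$, or $\|\sum_ty_tB_t\|_{S_p}$ for symmetric $d\times d$ matrices $B_t$. Its *width* is $(\mathbb E\,\nu(\sigma)^p)^{1/p}$, where $\sigma$ is a uniform sign vector.

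The noncommutative Khintchine inequality (Buchholz, 2001) states that
$$\Big(\mathbb E\Big\|\sum_t\sigma_tB_t\Big\|_{S_p}^p\Big)^{1/p}\le\sqrt p\,\Big\|\Big(\sum_tB_t^2\Big)^{1/2}\Big\|_{S_p}.$$
Together with its scalar case, it bounds the two kinds of width by
$$\sqrt p\,\|S\|\qquad\text{and}\qquad\sqrt p\,d^{1/p}\Big\|\sum_tB_t^2\Big\|^{1/2}.\tag{7}$$
Combined with the triangle inequality in $L_{p/2}$ or $S_{p/2}$, it also gives
$$\mathbb E\,\nu\Big(\sum_t\sigma_tv_t\Big)\le\sqrt p\,\Big(\sum_t\nu(v_t)^2\Big)^{1/2}.\tag{8}$$

**Lemma 1.** *Let $\nu_1,\nu_2$ be admissible with widths at most $w$, where $w\ge1$. Let $U$ be a subspace and $0<\zeta<1$. For an unknown $y\in\mathcal B$, we can guess $y_0\in\mathcal B$ with*
$$\nu_1(y-y_0)\le1,\qquad\nu_2(y-y_0)\le1,\qquad\|\Pi_U(y-y_0)\|\le\zeta$$
*from a list of size $(2dw)^{O(p^2w^2)}(2d/\zeta)^{O(\dim U)}$. Each entry takes time polynomial in the input length, $p$, $w$ and $1/\zeta$. If $\|\bar x+Sy\|\le1$ for given $\bar x$ and $\|S\|\le2$, we can also require $\|\bar x+Sy_0\|\le1+\zeta$.*

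*Proof.* First consider one seminorm $\nu$. Draw $\sigma$ from an explicit $p$-wise independent family of at most $(2d)^p$ sign vectors. This does not change the width, because $\nu^p$ is a polynomial of degree $p$.

The vector $Y=(\sigma\cdot y)\sigma$ has mean $y$. Cauchy–Schwarz gives $\nu(y)\le w\|y\|$ and $\mathbb E\,\nu(Y)^2\le\sqrt3\,w^2$. Let $\bar Y$ average $\ell=\lceil28pw^2\rceil$ independent copies of $Y$. By symmetrization and (8),
$$\mathbb E\,\nu(\bar Y-y)\le2(\sqrt3\,pw^2/\ell)^{1/2}\le\tfrac12.$$
Rounding the coefficients $\sigma\cdot y\in[-\sqrt d,\sqrt d]$ to multiples of $1/(2w\sqrt d)$ adds error at most $1/2$. The possible rounded averages therefore form a list of size $(2dw)^{O(p^2w^2)}$ that covers $\mathcal B$ within $\nu$-distance $1$.

Apply this to $3\nu_1$ and $3\nu_2$ to guess centers $z_1,z_2$. Guess a grid point $z\in U$ within $\zeta/3$ of $\Pi_Uy$. The convex function
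$$v\mapsto\max\big\{3\nu_1(v-z_1),\ 3\nu_2(v-z_2),\ 3\|\Pi_Uv-z\|/\zeta,\ 2(\|\bar x+Sv\|-1)/\zeta\big\}$$
is at most $1$ at $y$, where the last term is included only when required. Minimize it over $\mathcal B$ to additive error $1$ by the subgradient method. The resulting point has all the stated properties. ∎

**Lemma 2.** *For $0<r<1$, we can list $(2/r)^{O(r^{-2})}$ points of $\mathcal B$ that cover $\mathcal B$ within $|\cdot|_4$-distance $2r$.*

*Proof.* Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue at least $r^4$. Then $\dim V\le r^{-4}$, and (5) gives $|\Pi_{V^\perp}x|_4\le r$ on $\mathcal B$. Apply Lemma 1 in $V$ to $|\cdot|_4/r$, which has width at most $2/r$. ∎

**Lemma 3.** *In any subspace of dimension at least $k$, we can find a unit vector $v$ with $|v|_4\le2k^{-1/2}$ by trying $2^k$ candidates.*

*Proof.* For orthonormal $e_1,\dots,e_k$, the vector $v=k^{-1/2}\sum_t\sigma_te_t$ satisfies $\mathbb E|v|_4^4\le3/k^2$. ∎

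### 5.2 POLYNOMIALS AS TANH NETWORKS

A *quartic network of weight $K$* is a constant plus a sum $\sum_l\gamma_l(w_l\cdot x)^{j_l}$, with $\|w_l\|\le1$, $1\le j_l\le4$ and $\sum_l|\gamma_l|\le K$. A product of at most four linear forms of norm at most $1$ has weight $C$, by the polarization identity
$$\prod_{t=1}^j\ell_t=\frac1{j!}\,\mathbb E\Big[\sigma_1\cdots\sigma_j\Big(\sum_t\sigma_t\ell_t\Big)^j\Big].$$

**Lemma 4.** *A quartic network of weight $1$ is within $\delta$ on $\mathcal B$ of a constant plus $Lg$, where $g\in\mathcal T$ and $L\le\log^C(1/\delta)$. The construction takes polynomial time.*

*Proof.* It suffices to approximate $t^j$ on $[-1,1]$ for $1\le j\le4$. The functions $G_t(w)=\tanh(wt+1)$ are analytic and bounded on $|\operatorname{Im}w|\le1$, uniformly in $t\in[-1,1]$. Their Chebyshev truncations of degree $\ell$ therefore approximate them and their first four derivatives on $[-1,1]$ within $Ce^{-\ell/C}$.

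Let $w_0,\dots,w_\ell$ be the Chebyshev nodes. Let $\gamma_l$ be the $j$-th derivative at $0$ of the $l$-th Lagrange basis polynomial. These polynomials are $O(\log\ell)$ on $[-1,1]$, so Markov's inequality gives $\sum_l|\gamma_l|\le\ell^C$. The rule $G\mapsto\sum_l\gamma_lG(w_l)$ returns $G^{(j)}(0)$ for polynomials of degree at most $\ell$. Hence
$$\Big|\sum_l\gamma_l\tanh(w_lt+1)-t^j\tanh^{(j)}(1)\Big|\le\ell^Ce^{-\ell/C}.$$
The first four derivatives of tanh are nonzero at $1$. Take $\ell=O(\log(1/\delta))$. ∎

### 5.3 PROOFS OF THEORETICAL RESULTS

#### 5.3.1 Proof of Theorem 1

Put $k=\lceil\delta^{-2/3}\rceil$ and $r=k^{-1/2}$, and use the seminorms of $f_0$. Add $k+1$ unused input coordinates, so that some maximizer $x^\star$ is a unit vector.

By Lemma 2, guess $x_0\in\mathcal B$ with $|x^\star-x_0|_4\le2r$. Let $g$ be the second order Taylor polynomial of $f$ at $x_0$. By (6),
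$$|f(x)-g(x)|\le|x-x_0|_4^3/6\qquad(x\in\mathcal B).$$

Let $E$ be spanned by the top $k+1$ eigenvectors of $\nabla^2g$, and let $\tau$ be the smallest of their eigenvalues. Define
$$G(x)=g(x)-\tfrac\tau2(\|x\|^2-1).$$
This function is convex along $E$, concave along $E^\perp$, equal to $g$ on the sphere, and $C\Lambda$-Lipschitz on $\mathcal B$.

Guess a grid point $a\in E$ within $\delta/\Lambda$ of $\Pi_Ex^\star$, rounding coordinates towards zero. The point $x'=a+\Pi_{E^\perp}x^\star$ lies in $\mathcal B$. It satisfies $|x'-x_0|_4\le3r$ and $G(x')\ge\mathrm{OPT}-C\delta$.

On the slice $\{x\in\mathcal B:\Pi_Ex=a\}$, maximize the concave function
$$G(x)-C'\Lambda r^{-1}\max(0,|x-x_0|_4-3r)$$
to accuracy $\delta$. For a large enough constant $C'$, the result $x_1$ has $|x_1-x_0|_4\le4r$ and $G(x_1)\ge\mathrm{OPT}-C\delta$.

Lemma 3 gives $v\in E\cap x_1^\perp$ with $\|v\|^2=1-\|x_1\|^2$ and $|v|_4\le2r$. Both points $x_1\pm v$ lie on the sphere. By convexity along $E$, one of them, say $x_2$, has $G(x_2)\ge G(x_1)$. Therefore
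$$f(x_2)\ge G(x_2)-(6r)^3/6\ge\mathrm{OPT}-C\delta.$$
There are $(\Lambda/\delta)^{O(k)}$ branches. ∎

#### 5.3.2 Proof of Theorem 2

Put $k=\lceil\delta^{-3/5}\rceil$ and $\zeta=k^{-2}$. Let $J$ be the least integer with $2^{1-J}\le\delta$, and put $\eta=10^{-4}/J$. Note that $\zeta=o(\eta\delta)$ as $\delta\to0$.

**Step 1: Removing the large eigenvalues of $M$.** Split the input space into spectral subspaces $V_1,V_2,V_3$ of $M$, with eigenvalues in $(1/k,1]$, $[\delta^2,1/k]$ and $[0,\delta^2)$ respectively. By (6), deleting the $V_3$ component of a maximizer loses at most $\delta$.

Since $\dim V_1\le k$, we can guess its $V_1$ component within $\delta$, rounding towards zero. Call the guess $a$. Replace $f$ by
$$z\mapsto f\big(a+\sqrt{1-\|a\|^2}\,z\big)$$
on the unit ball of $V_2$. This loses at most $2\delta$ in total. The new function is $4$-regular with vectors $\sqrt{1-\|a\|^2}\,\Pi_{V_2}u_i$. Finally, add $2k+1$ unused coordinates.

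We may now assume that $M\preceq I/k$, that the dimension satisfies $2k+1\le d\le C\delta^{-2}$, and that there is a unit maximizer $x^\star$. Thus $\nabla f(x^\star)=\lambda x^\star$ for some $\lambda\in[0,1]$.

Take $p=2\lceil\ln d\rceil$, and define $p'$ by $2/p'+2/p=1$. Then $|v|_{p'}\le k^{-1/p'}\|v\|$ by (5), and $k^{-2/p'}\le3/k$. Hence (6) gives, for $j=2,3,4$,
$$|D^jf(x)[v,w,y_1,\dots,y_{j-2}]|\le\frac3k\,\|v\|\,\|w\|\prod_t|y_t|_p.\tag{9}$$
In particular, $\|D^jf(x)\|\le3/k$ for these $j$.

**Step 2: A cubic Lagrangian.** Guess $\hat\lambda$ within $\zeta$ of $\lambda$. By Lemma 1, with width $\sqrt{pk}$, guess $x_0\in\mathcal B$ with $|x^\star-x_0|_p\le k^{-1/2}$.

Let $F$ be the third order Taylor polynomial of $f$ at $x_0$, minus $\hat\lambda(\|x\|^2-1)/2$. Define
$$T=D^3f(x_0),\qquad H=\nabla^2F(x^\star),\qquad H^\star=\nabla^2f(x^\star)-\lambda I.$$
The algorithm knows $F$ and $T$, but not $H$ or $H^\star$. The Taylor remainders for the value, gradient and Hessian are integrals of $D^4f$ with at least two arguments equal to $x^\star-x_0$. By (9),
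$$|F(x^\star)-f(x^\star)|,\ \ \|\nabla F(x^\star)\|,\ \ \|H-H^\star\|\le C\zeta.\tag{10}$$
Similarly, $\|T-D^3f(x^\star)\|\le3k^{-3/2}$.

For a matrix $S$, write $H_S=S^THS$ and $T_S=T[S\cdot,S\cdot,S\cdot]$. The next lemma is where global optimality is used.

**Lemma 5.** *If $\|S\|\le2$, $\|H_S\|\le\theta$ and $\theta\ge k^{-2}$, then $\|T_S\|_F^2\le C\sqrt{\theta/k}$.*

*Proof.* Let $w$ be a unit vector orthogonal to both $x^\star$ and $H^\star x^\star$. The function $\phi(t)=f(x^\star\cos t+w\sin t)$ has a global maximum at $0$. The two orthogonality conditions give
$$\phi'(0)=0,\qquad\phi''(0)=H^\star[w,w]=:-a,\qquad\phi'''(0)=D^3f(x^\star)[w,w,w]=:b,$$
where $a\ge0$.

By (9), $\lambda\le a+3/k$, and $\|\nabla f\|\le\lambda+6/k$ on $\mathcal B$. The chain rule then gives $|\phi''''|\le a+C/k$. Hence, for every real $t$,
$$0\ge\phi(t)-\phi(0)\ge-\frac a2t^2+\frac b6t^3-\frac{a+C/k}{24}t^4.$$
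Dividing by $t^2$ and taking the discriminant yields $b^2\le3a(a+C/k)$. Also $|b|\le3/k$. Use the first bound when $a\le1/k$ and the second otherwise. In both cases,
$$b^2\le Ca/k.$$

Let $Y=\{y:Sy\perp x^\star,\ Sy\perp H^\star x^\star\}$, which has codimension at most $2$. For unit $y\in Y$, (10) gives $|H^\star[Sy,Sy]|\le C\theta$. By homogeneity,
$$|T_S[y,y,y]|\le C\sqrt{\theta/k}+Ck^{-3/2}\le C\sqrt{\theta/k}.$$
By polarization, the restriction $T'$ of $T_S$ to $Y$ satisfies $\|T'\|\le C\sqrt{\theta/k}$.

Put $v_i=\Pi_YS^Tu_i$, so that $\|v_i\|\le2$. Expanding one factor of $\langle T',T'\rangle$ by (2) gives
$$\|T'\|_F^2=\sum_{i,j,l}a_{ijl}(x_0)\,T'[v_i,v_j,v_l]\le8\|T'\|.$$

It remains to account for $Y^\perp$. For any unit vector $e$, the matrix $T_S[e]$ has operator norm at most $24/k$. By (2), its nuclear norm is at most $4|Se|_1\le8k^{-1/2}$. Thus $\|T_S[e]\|_F^2\le Ck^{-3/2}$. Summing over an orthonormal basis of $Y^\perp$,
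$$\|T_S\|_F^2\le\|T'\|_F^2+3\sum_e\|T_S[e]\|_F^2\le C\sqrt{\theta/k}.\qquad∎$$

**Step 3: Shrinking an ellipsoid.** At stage $j=0,\dots,J$, the algorithm holds a vector $\bar x$ and an invertible matrix $S$ such that, with $\theta=2^{1-j}$,
$$x^\star=\bar x+Sy\ \text{ for some }y\in\mathcal B,\qquad\|S\|\le(1+90\eta)^j\le2,\qquad\|H_S\|\le\theta.\tag{11}$$
Initially $\bar x=0$ and $S=I$. At every stage $\theta>\delta/2$, so Lemma 5 applies.

*Estimating the Hessian.* Let $\Gamma=\sum_tT_S[e_t]^2$, summed over the standard basis. Its trace is $\|T_S\|_F^2$. Let $U$ be spanned by its top $k$ eigenvectors, and put $Q=\Pi_{U^\perp}$. Then
$$\sum_t(QT_S[e_t]Q)^2\preceq Q\Gamma Q\preceq Ck^{-1}\sqrt{\theta/k}\;I.$$
By (7), the seminorm $v\mapsto\|QT_S[v]Q\|_{S_p}/(\eta\theta)$ has squared width at most
$$Cp\,\eta^{-2}(\theta k)^{-3/2}\le Cp\,\eta^{-2}k=\tilde O(k).$$
Lemma 1 therefore lets us guess, among $2^{\tilde O(k)}$ candidates, a point $y_0\in\mathcal B$ for which $\Delta=y-y_0$ satisfies
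$$\|QT_S[\Delta]Q\|\le\eta\theta,\qquad\|\Pi_U\Delta\|\le\zeta.\tag{12}$$

Compute
$$x_1=\bar x+Sy_0,\qquad A=QS^T\nabla^2F(x_1)SQ,\qquad g=-QS^T\nabla F(x_1).$$
Since $F$ is cubic and $x_1=x^\star-S\Delta$, we have exactly
$$QH_SQ=A+QT_S[\Delta]Q,\qquad g=QH_S\Delta-\tfrac12QT_S[\Delta]\Delta-QS^T\nabla F(x^\star).$$
Using (10), (12) and $\|\Delta\|\le2$, we obtain
$$\|QH_SQ-A\|\le\eta\theta,\qquad\|g-A\Delta\|\le\eta\theta+C\zeta\le2\eta\theta.\tag{13}$$

*Updating the ellipsoid.* Suppose $j<J$. Split $U^\perp=Z\oplus Z'$ into spectral subspaces of $A$, where $Z$ carries the eigenvalues of absolute value at most $\theta/4$. Set
$$\bar y=\Pi_{Z^\perp}y_0+(A|_{Z'})^{-1}\Pi_{Z'}g.$$
By (12) and (13), $\|\Pi_{Z^\perp}y-\bar y\|\le\zeta+8\eta\le9\eta$.

Let $R=\Pi_Z+\frac1{10}\Pi_{Z^\perp}$. Then $y=\bar y+Ry'$ with $\|y'\|\le1+90\eta$. Bounding the four blocks of $RH_SR$ separately gives
$$\|RH_SR\|\le\big(\tfrac14+\eta+\tfrac2{10}+\tfrac1{100}\big)\theta.$$
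Replace $\bar x$ by $\bar x+S\bar y$, and $S$ by $(1+90\eta)SR$. Since $(0.46+\eta)(1+90\eta)^2\le1/2$, the invariant (11) holds at stage $j+1$.

**Step 4: Returning to the sphere.** At stage $J$ we have $\theta\le\delta$. Let $E$ be spanned by the top $2k+1$ right singular vectors of $S$, and let $\tau>0$ be the smallest of their singular values.

When guessing $y_0$ at this stage, use Lemma 1 to require, in addition to (12),
$$|S\Delta|_p\le k^{-1/2},\qquad\|\Pi_{E+\operatorname{span}(S^T\bar x)}\Delta\|\le\zeta,\qquad\|x_1\|\le1+\zeta.$$
The list still has size $2^{\tilde O(k)}$. Expanding $F$ at $x^\star$ and using (10)–(12) gives $F(x_1)\ge f(x^\star)-C\delta$.

For $z\in\mathcal B$,
$$\|\bar x+Sz\|^2=\|\bar x\|^2+2(S^T\bar x)\cdot z+\|S\Pi_Ez\|^2+\|S\Pi_{E^\perp}z\|^2.$$
The last term lies in $[0,\tau^2]$. Since $\|\bar x\|\le3$, the other terms differ by at most $C\zeta$ between $z=y$ and $z=y_0$. Thus $\|x_1\|^2\ge1-\tau^2-C\zeta$.

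The subspace $S(E\cap U^\perp)\cap x_1^\perp$ has dimension at least $k$. By Lemma 3, we can find a vector $v$ in it with
$$\|v\|^2=\min\{\tau^2,\max(0,1-\|x_1\|^2)\},\qquad|v|_4\le2k^{-1/2}.$$
Both points $x_1\pm v$ have norm $1+O(\zeta)$. Moreover, $v=Sw$ for some $w\in E\cap U^\perp$ with $\|w\|\le1$. By (11) and (13),
$$\tfrac12\big(F(x_1+v)+F(x_1-v)\big)=F(x_1)+\tfrac12A[w,w]\ge F(x_1)-\delta.$$

Normalize the better of the two points to a unit vector $x_2$. This moves it by $O(\zeta)$, and $F$ is $C$-Lipschitz on $2\mathcal B$. Hence $F(x_2)\ge f(x^\star)-C\delta$ and $|x_2-x_0|_4\le Ck^{-1/2}$. On the sphere, $F$ equals the Taylor polynomial of $f$, so (6) gives
$$f(x_2)\ge F(x_2)-|x_2-x_0|_4^4/24\ge f(x^\star)-C\delta.$$

The algorithm makes $O(J)$ guesses, each from a list of size $2^{\tilde O(k)}$. Its total time is $2^{\tilde O(k)}\mathrm{poly}(N)$. ∎

#### 5.3.3 Proof of Theorem 3

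Let $x^\star$ be a maximizer. By Lemma 2, guess $x_0\in\mathcal B$ with $|x^\star-x_0|_4\le2\delta^{1/4}$, from a list of size $2^{\tilde O(\delta^{-1/2})}$.

Let $g$ be the third order Taylor polynomial of $f$ at $x_0$, minus $|x-x_0|_4^4/24$. By (6),
$$f(x)-|x-x_0|_4^4/12\le g(x)\le f(x)\qquad(x\in\mathcal B).$$
Thus $g(x^\star)\ge\mathrm{OPT}-2\delta$. Any point that maximizes $g$ over the whole ball within $C\delta$ therefore maximizes $f$ within $(C+2)\delta$.

By (2) and polarization, $g$ is a quartic network of weight $C$ and polynomial size. Lemma 4 converts it to the required member of $\mathcal T$. ∎

#### 5.3.4 Proof of Theorem 4

We use the following standard consequence of ETH. There are constants $d_0$ and $\gamma\in(0,1)$ such that, for every $\gamma'>0$, the maximum cut of an $n$-vertex graph of degree at most $d_0$ cannot be estimated within $\gamma n$ in time $2^{O(n^{1-\gamma'})}$. It follows from sparsification (Impagliazzo, Paturi and Zane, 2001), PCPs of quasilinear size (Dinur, 2007), and the linear size reductions of Papadimitriou and Yannakakis (1991).

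Let $\mathcal L$ be the Laplacian of such a graph and $\mathrm{MC}$ its maximum cut. Put $\beta=\gamma/(4d_0^2)$. For any continuous $\psi$ with $\psi(\pm1)=0$ and $\psi(t)\le-(|t|-1)^2$, define
$$\Phi(y)=\sum_i\psi(y_i)+\beta\,y^T\mathcal Ly.$$
At a sign vector, $\Phi$ equals $4\beta$ times the size of the corresponding cut. For general $y$, write $y=\sigma+e$, where $\sigma$ is a nearest sign vector. Since $\|\mathcal L\|\le2d_0$,
$$\Phi(y)\le4\beta\,\mathrm{MC}+4\beta d_0\sqrt n\,\|e\|-\tfrac12\|e\|^2\le4\beta\,\mathrm{MC}+2\beta\gamma n.$$
Estimating $\max_{x\in\mathcal B}\Phi(\sqrt n\,x)$ within $\beta\gamma n$ therefore estimates $\mathrm{MC}$ within $\gamma n$.

*Bounded weights.* Take $\psi(t)=-(t^2-1)^2$. Then $n^{-3}\Phi(\sqrt n\,x)$ is a quartic network of weight $O(1)$, and the required accuracy is $\Theta(n^{-2})$. By Lemma 4, it suffices to verify a member of $\mathcal T$ to accuracy $n^{-2}/\log^Cn$. Hence $\alpha_{\tanh}\ge1/2$.

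*Three derivatives.* Take $\psi(t)=2\min(|t|,1)-t^2-1$ and consider $n^{-5/2}\Phi(\sqrt n\,x)$. The required accuracy is now $\Theta(n^{-3/2})$.

By smoothing a fine staircase, approximate $2\min(|t|,1)$ within $\beta\gamma/4$ on all of $\mathbb R$ by a constant plus a fixed finite sum of tanh units. This produces $O(n)$ neurons with output coefficients $O(n^{-5/2})$ and weight norms $O(\sqrt n)$. Their contribution to $K_3$ is $O(1)$.

The quadratic terms form a quartic network of weight $O(n^{-1/2})$. Lemma 4 approximates them within $n^{-2}$ at a further cost of $o(1)$ in $K_3$. After a constant rescaling, $K_3\le1$. Hence $\alpha_3\ge2/3$.

These instances have $\kappa\epsilon^3=\Theta(1)$, so the same lower bound applies to achieving error $\delta\kappa\epsilon^3$. ∎

#### 5.3.5 Proof of Theorem 5

Write $L=\log n$, and let $\|\cdot\|_q$ be the usual $\ell_q$ norm. Define
$$X(x,x',x'')=\sum_es_e\,x_{i_e}x'_{j_e}x''_{l_e},\qquad f(x)=\frac{X(x,x,x)}m-\frac{\|x\|_4^4}n.$$
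Then $f$ is a quartic network of weight $C$.

**Planted model.** With probability $1-o(1)$,
$$f(z/\sqrt n)=n^{-3/2}\,\frac1m\sum_e\xi_e-n^{-2}\ge\tfrac12L^9n^{-7/4}.$$

**Null model.** Consider three nonzero vectors in $\{0,\pm1\}^n$, with support sizes $a\le b\le c$ in some order. Let $h$ count the triples whose entries in the two positions with smaller supports lie in those supports. With probability $1-o(1)$, simultaneously for all such vectors,
$$h\le3a\sqrt n,\qquad h\le C(ab/\sqrt n+bL),\qquad|X|\le C\sqrt{hcL}.$$

The first bound holds because, by Chernoff's inequality, each index occurs at most $3\sqrt n$ times in each position. For the second, $h$ is binomial with mean $mab/n^2$, and we take a union bound over at most $(n+1)^{2b}$ pairs of supports. For the third, condition on the triples and apply Hoeffding's inequality to the labels, with a union bound over at most $(2n+1)^{3c}$ choices of vectors. For large $C$, the failure probabilities sum to $o(1)$ over all sizes and orders.

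If $a\ge\sqrt n$, then $h\le CLab/\sqrt n$, so
$$|X|\le CL\,n^{-1/4}(abc)^{1/2}.$$
If $a<\sqrt n$, then
$$|X|\le h\le CL\min(a\sqrt n,b)\le CL\,n^{1/8}a^{1/4}b^{1/4}c^{1/2}.$$

Now take $x\in\mathcal B$, with sorted absolute entries $x_{(1)}\ge\dots\ge x_{(n)}$ and $x_{(n+1)}=0$. Write $x=\sum_jt_j\chi_j$, where $t_j=x_{(j)}-x_{(j+1)}$ and $\chi_j$ is the signed indicator of the $j$ largest entries. For $q\in\{2,4\}$,
$$\sum_jt_j\,j^{1/q}=\sum_jx_{(j)}\big(j^{1/q}-(j-1)^{1/q}\big)\le\|x\|_q\sum_j\frac1j\le CL\|x\|_q.$$
Trilinearity and the two estimates above give
$$X(x,x,x)\le CL^4\big(n^{-1/4}+n^{1/8}\|x\|_4^2\big)\le CL^8n^{-1/4}+\sqrt n\,\|x\|_4^4.$$
Since $m/n\ge\sqrt n$, it follows that $\max_{\mathcal B}f\le CL^8n^{-7/4}$.

Estimating the maximum within $n^{-7/4}$ thus distinguishes the two models for large $n$. By Lemma 4, it suffices to verify a member of $\mathcal T$ to accuracy $n^{-7/4}/\log^Cn$. An exponent below $4/7$ would do this in time $2^{O(n^{1-\gamma})}$ for some $\gamma>0$, contradicting the hypothesis. ∎
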